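# Kernel-ARMA Features Via Long Windows and the Grassmannian: The Exact Error and the Consistency Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long the windows of the kernel autoregressive-moving-average (K-ARMA) feature extractor can be. Ye et al. showed that their kernel Hankel matrix is a low-rank matrix plus a vanishing error, when the windows $m,\tau_{\rm b}$ stay fixed and the sample size $\tau_{\rm f}$ grows. Here the windows grow as well, and the data may form a non-linear, dependent process in an infinite-dimensional feature space. The operator norm of the error vanishes in mean square if and only if $m+\tau_{\rm b}+\sqrt{m\tau_{\rm b}}\log\tau_{\rm f}=o(\tau_{\rm f})$. For comparable windows, that norm is computed with its exact constant. The Grassmannian feature then has a sharp threshold at a sample size proportional to $m\log m$. Above it the feature is consistent, even where the error does not vanish. Below it the weakest modes are lost entirely.

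## 1. Introduction

### 1.1. Background

A time series can be summarized by the observability space of a fitted linear model, which is a point of a Grassmann manifold (Grassmannian). Ye et al. [1] carry this idea to a reproducing kernel Hilbert space $\mathcal H$, with kernel $\kappa$ and feature map $\varphi$, in order to cluster brain networks. They model $\boldsymbol\varphi_t:=[\varphi(y_t),\dots,\varphi(y_{t+N-1})]^\intercal$ by
$$
\boldsymbol\varphi_t=\mathbf C\boldsymbol\psi_t+\boldsymbol\upsilon_t,\qquad \boldsymbol\psi_t=\mathbf A\boldsymbol\psi_{t-1}+\boldsymbol\omega_t, \tag{1}
$$
where $\mathbf C\in\mathbb R^{N\times\rho}$ and $\mathbf A\in\mathbb R^{\rho\times\rho}$. Write $T:=\tau_{\rm f}$. Their feature $[\hat{\mathbf O}]$ is the span of the $\rho$ leading left singular vectors of the matrix
$$
\hat{\mathbf H}_{(i,r),(j,r')}:=\frac1T\sum_{l=1}^T\kappa(y_{l+i+r},\,y_{l-1-j+r'}),
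$$
where $0\le i<m$, $0\le j<\tau_{\rm b}$ and $0\le r,r'<N$.

The main theoretical result of [1], its Proposition 1, states that $\hat{\mathbf H}=\mathbf O\boldsymbol\Pi+\boldsymbol{\mathcal E}$, where $\mathbf O$ stacks $\mathbf C,\mathbf{CA},\dots,\mathbf{CA}^{m-1}$. Under i.i.d. noise and stationarity, $\boldsymbol{\mathcal E}\to\mathbf 0$ in mean square as $T\to\infty$ with the windows fixed. That result gives no rate, does not say how large $T$ must be relative to the windows, and does not bound the error of the feature.

### 1.2. Prior Art

Consistency of subspace methods with fixed windows is classical; see [2]. Finite-sample bounds for regression-based methods, with finite-dimensional Gaussian data, appear in [3, 4, 5]. These are sufficient conditions. For example, [3, 5] require the perturbation to be at most a quarter of the least non-zero singular value. The empirical covariance between past and future is studied in [6, 7], with a fixed number of lags and a dimension proportional to the sample size.

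For a growing number of lags, Xiao and Wu [8] show that banded autocovariance matrices of scalar processes fluctuate at the order $\sqrt{m\log m/T}$. Their bandwidth is $m=O(T^{c})$ with $c<1$, and their constants do not match. For Toeplitz matrices generated by independent variables, Meckes [9] found the order of the norm. Sen and Virág [10] found the constant, and Onatski [11] extended it to rectangular matrices. These are the closest results. They do not apply to $\hat{\mathbf H}$, whose entries are dependent quadratic statistics. At the decisive scale $T\asymp m\log m$, the norm of the error is governed by large deviations of quadratic forms.

### 1.3. Contributions

The paper strengthens Proposition 1 of [1] as follows.

**(i)** The i.i.d. noise is replaced by geometric forgetting. This admits, for example, hidden Markov models observed through any bounded kernel.

**(ii)** For comparable windows with $m\log m=O(T)$, the error is determined up to a factor $1+o(1)$. No factorization of rank $\rho$ does asymptotically better (Theorem 1).

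**(iii)** For arbitrary windows, matching upper and lower bounds give a necessary and sufficient condition for $\boldsymbol{\mathcal E}\to\mathbf 0$ (Theorem 2).

**(iv)** The consistency threshold of the feature is located exactly, and its limiting geodesic error is computed (Theorem 3).

Several ideas in the proofs come from elsewhere. The dependence framework is Wu's [12], and the Gaussian comparison follows the interpolation method of [13]. That a single narrow frequency band produces the norm is the insight of [10]. The logarithmic determinant for Gaussian quadratic forms is as in [14]. Upgrading a weak second-moment bound by concentration goes back to Frieze [15].

Section 2 treats the factorization and Section 3 the feature. All proofs are in the appendices.

## 2. Low-Rank Factorization by Kernel-ARMA Modeling

Throughout, $\mathcal H$ is separable, $N$ is fixed, $n:=\max\{m,\tau_{\rm b}\}$ and $\nu:=\min\{m,\tau_{\rm b}\}$. The operator norm is $\|\cdot\|$, the Frobenius (Hilbert–Schmidt) norm is $\|\cdot\|_{\rm F}$, and $\sigma_j$ is the $j$th singular value. The $L^p$ norm of $\|W\|$ is written $\|W\|_{L^p}$. Constants $C,c>0$ may depend on the process and on $N$, but not on $m,\tau_{\rm b},T$.

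### 2.1. The Model

**Assumption 1.** There is a decomposition $\varphi(y_t)=\mu_t+x_t$ with the following properties.

- The sequence $\mu_t=\sum_{k=1}^{\rho_0}a_ke^{\mathrm it\vartheta_k}\in\mathcal H$ is deterministic, with distinct frequencies and non-zero $a_k$ in the complexification of $\mathcal H$. The case $\rho_0=0$ is allowed.
- The process $x_t=G(\epsilon_t,\epsilon_{t-1},\dots)$ is a non-zero, centered function of i.i.d. variables, and $x_0\in L^8$.
- The approximations $x^{(k)}_t:=\mathbb E[x_t\mid\epsilon_{t-k},\dots,\epsilon_t]$ satisfy $\|x_0-x_0^{(k)}\|_{L^8}\le Cq^k$ for some $q\in(0,1)$.

Let $\Gamma_h:=\mathbb E\,x_h\otimes x_0$. For $h\ge1$, $x_h^{(h-1)}$ is independent of $x_0$, so the trace norm of $\Gamma_h$ is $O(q^{|h|})$. The spectral density $f(\theta):=\sum_h\Gamma_he^{-\mathrm ih\theta}$ is thus a continuous family of positive semidefinite trace-class operators. Its eigenvalues are denoted by $f_k(\theta)$.

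**Assumption 2.** The sequence $\operatorname{tr}\Gamma_h$ satisfies a linear recurrence with constant coefficients for all large $h$.

The infinite block Hankel matrix $\mathbf H_\infty:=[\operatorname{tr}\Gamma_{i+j+1+r-r'}]$ then has finite rank $\rho_1$. Let $\gamma_1\ge\dots\ge\gamma_{\rho_1}>0$ be its non-zero singular values. By the Ho–Kalman theorem [16], its blocks are $\mathbf C_1\mathbf A_1^{i+j}\mathbf D_1$, with $\mathbf A_1$ of order $\rho_1$. Appending the modes $e^{\mathrm i\vartheta_k}$, in a real basis, gives a pair $(\mathbf C,\mathbf A)$ of order $\rho:=\rho_0+\rho_1$ with $\mathbb E\hat{\mathbf H}=\mathbf O\boldsymbol\Pi$. For large windows and $T$, the column space $[\mathbf O]$ is that of $\mathbb E\hat{\mathbf H}$.

Two families satisfy both assumptions.

- *The model (1)*, with stable $\mathbf A$ and i.i.d. noise having eight moments. Undriven oscillating modes can be added to $\mu$, and amplitudes independent of $x$ are handled by conditioning. Read literally, the hypothesis of [1] that $(\boldsymbol\omega_t)_t$ is independent of $(\boldsymbol\psi_t)_t$ forces $\boldsymbol\omega_t=\mathbf 0$ and leaves only such modes.
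- *Stationary hidden Markov models* with a finite, irreducible, aperiodic chain, arbitrary emissions and a bounded kernel. Coupling from the past [17] gives Assumption 1, and the Cayley–Hamilton theorem gives Assumption 2.

The eighth moment is more than [1] requires. It is automatic for bounded kernels, such as the Gaussian and Laplacian ones used there.

To define the factorization, let $F$ and $B$ be the operators into $\mathcal H^T$ with columns $T^{-1/2}(\varphi(y_{l+i+r}))_{l=1}^T$ and $T^{-1/2}(\varphi(y_{l-1-j+r'}))_{l=1}^T$. Then $\hat{\mathbf H}=F^*B$. Split $F=F_\mu+F_x$ and $B=B_\mu+B_x$. Let $P$ be the orthogonal projection onto the span of the vectors $(\mu_{l+a})_{l=1}^T$, $a\in\mathbb Z$; its rank is at most $\rho_0$. Put $\mathbf H_1:=\mathbb EF_x^*B_x$, a finite section of $\mathbf H_\infty$, and $\mathbf Z:=F_x^*B_x-\mathbf H_1$. Since $PF_\mu=F_\mu$ and $PB_\mu=B_\mu$,
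$$
\hat{\mathbf H}=\mathbf S+\boldsymbol{\mathcal E},\qquad \mathbf S:=(PF)^*(PB)+\mathbf H_1,\qquad \boldsymbol{\mathcal E}:=\mathbf Z-(PF_x)^*(PB_x). \tag{2}
$$

The rank of $\mathbf S$ is at most $\rho$. If $\mu=0$, then $\mathbf S=\mathbf O\boldsymbol\Pi$. Otherwise $\mathbf S$ absorbs the cross terms between $\mu$ and $x$, and for growing windows its column space is within $O_{\mathbb P}(T^{-1/2})$ of $[\mathbf O]$ (Appendix F). For fixed windows and any $\mu$, estimate (B.2) below gives $\mathbb E\|\hat{\mathbf H}-\mathbf O\boldsymbol\Pi\|^2=O(1/T)$, which is the limit of [1] with a rate.

### 2.2. Comparable Windows ($\tau_{\rm b}/m\to\beta$)

Fix $\beta\in(0,\infty)$ and let $\hat u(\xi):=\int u(z)e^{-2\pi\mathrm iz\xi}dz$. Put $\phi(z):=-\log(1-z)-z$ for $z<1$, and $\phi(z):=\infty$ otherwise. For a frequency $\theta$ and functions $u,v$, define
$$
\zeta(k,\xi)=\zeta_{\theta,u,v}(k,\xi):=f_k(\theta)\operatorname{Re}\big(\hat u(\xi)\overline{\hat v(\xi)}\big),
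$$
$$
\Lambda_\zeta(s):=\sum_k\int_{\mathbb R}\phi\big(s\zeta(k,\xi)\big)\,d\xi,\qquad \Psi_\lambda(\zeta):=\inf_{s>0}\frac{\lambda+\Lambda_\zeta(s)}{s}.
$$
The *noise level* is
$$
\eta(\lambda):=N\sup_{\theta,u,v}\Psi_\lambda(\zeta_{\theta,u,v}),
$$
where $u$ and $v$ range over the non-negative functions in the unit balls of $L^2[0,1]$ and $L^2[-\beta,0]$, respectively.

Appendix A shows that $\eta$ is an increasing homeomorphism of $[0,\infty)$ and that
$$
\max\{c_1\sqrt\lambda,\ c_2\lambda\}\le\eta(\lambda)\le c_1\sqrt\lambda+c_2\lambda, \tag{3}
$$
where
$$
c_1:=NK_\beta\max_\theta\|f(\theta)\|_{\rm F},\qquad c_2:=N\sqrt\beta\max_\theta\|f(\theta)\|,\qquad K_\beta:=\sup_{u,v}\|\hat u\hat v\|_2 .
$$
Here $K_1=0.8288\ldots$ is the constant of [10].

**Theorem 1.** Let Assumptions 1 and 2 hold. Suppose that $m\to\infty$, $\tau_{\rm b}/m\to\beta$, and $\lambda:=m\log m/T$ stays bounded. Then, for every fixed $j\ge1$,
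$$
\frac{\sigma_j(\boldsymbol{\mathcal E})}{\eta(\lambda)}\to1\qquad\text{and}\qquad\frac{\min_{\operatorname{rank}\mathbf S'\le\rho}\|\hat{\mathbf H}-\mathbf S'\|}{\eta(\lambda)}\to1
$$
in mean square. In particular, $\mathbb E\|\boldsymbol{\mathcal E}\|^2\sim c_1^2\,m\log m/T$ if $\lambda\to0$.

*Proof.* See Appendix D.

### 2.3. Arbitrary Windows

**Theorem 2.** Let Assumptions 1 and 2 hold, and put
$$
\Delta^2:=\frac{n+\nu\log\nu}{T}+\frac{m\tau_{\rm b}\log^2T}{T^2}.
$$
For all $m,\tau_{\rm b}\le T$, one has $\mathbb E\|\boldsymbol{\mathcal E}\|^2\le C\Delta^2$. If also $n$ exceeds a constant, then $\mathbb E\|\boldsymbol{\mathcal E}\|^2\ge c\Delta^2$. Hence, as $T\to\infty$ with $n\le T$,
$$
\mathbb E\|\boldsymbol{\mathcal E}\|^2\to0\iff m+\tau_{\rm b}+\sqrt{m\tau_{\rm b}}\,\log T=o(T).
$$

*Proof.* See Appendix E.

## 3. Feature Recovery in the Grassmannian

The geodesic distance $\operatorname{dist}$ on $\mathrm{Gr}(\rho,mN)$ is the Euclidean norm of the vector of principal angles. Set $\eta(\infty):=\infty$.

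**Theorem 3.** Let Assumptions 1 and 2 hold, with $\rho\ge1$. Suppose that $m,\tau_{\rm b}\to\infty$ and $n=o(T)$.

**(i)** If $\Delta\to0$, then $\operatorname{dist}([\hat{\mathbf O}],[\mathbf O])=O_{\mathbb P}(\sqrt{n/T})$.

**(ii)** Let $\tau_{\rm b}/m\to\beta$ and $m\log m/T\to\lambda_*\in[0,\infty]$, and put $k:=\#\{i:\gamma_i<\eta(\lambda_*)\}$. Then $k$ principal angles between $[\hat{\mathbf O}]$ and $[\mathbf O]$ tend to $\pi/2$ in probability. If no $\gamma_i$ equals $\eta(\lambda_*)$, the other $\rho-k$ angles are $O_{\mathbb P}(\sqrt{m/T})$, and
$$
\operatorname{dist}([\hat{\mathbf O}],[\mathbf O])\to\frac\pi2\sqrt k\quad\text{in probability.}
$$

*Proof.* See Appendix F.

Suppose $\rho_1\ge1$, and let $\gamma:=\gamma_{\rho_1}$ and $\lambda_{\rm c}:=\eta^{-1}(\gamma)$. The feature is consistent for $\lambda_*<\lambda_{\rm c}$ and inconsistent for $\lambda_*>\lambda_{\rm c}$. The critical sample size is therefore $\lambda_{\rm c}^{-1}m\log m$, and (3) gives
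$$
\max\{c_1^2/\gamma^2,\ c_2/\gamma\}\le\lambda_{\rm c}^{-1}\le c_1^2/\gamma^2+2c_2/\gamma .
$$
For $0<\lambda_*<\lambda_{\rm c}$ the feature is consistent although $\boldsymbol{\mathcal E}$ does not vanish. The threshold is a property of this estimator; it is not claimed as a limit on all estimators.

## 4. Conclusions

This paper replaced the fixed-window limit behind K-ARMA features by a necessary and sufficient condition on the windows, an exact formula for the error, and a sharp threshold for the feature. The exact constant and the threshold were obtained for comparable windows. Their counterparts for very unequal windows, and for growing $N$, are not treated here.

## Appendix A. The Noise Level

Integrals and norms of $\zeta$ refer to summation in $k$ and integration in $\xi$. Since $\phi$ is convex, $\Psi_\lambda$ is subadditive: combine parameters $s_1,s_2$ by $1/s=1/s_1+1/s_2$. The inequality $\phi(z)\le z^2/(2-2|z|)$, valid for $|z|<1$, gives
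$$
\Psi_\lambda(\zeta)\le\sqrt{2\lambda}\,\|\zeta\|_2+\lambda\|\zeta\|_\infty .
$$
Hence, for $u,v,u',v'$ in the unit ball of $L^2$ of a fixed bounded interval,
$$
|\Psi_\lambda(\zeta_{\theta,u,v})-\Psi_\lambda(\zeta_{\theta,u',v'})|\le C(\sqrt\lambda+\lambda)\big(\|u-u'\|_1+\|v-v'\|_1\big). \tag{A.1}
$$

For complex $u,v$, the function $\operatorname{Re}(\hat u\overline{\hat v})$ is the Fourier transform of
$$
w(z):=\tfrac12\int\big[u(y+z)\bar v(y)+v(y+z)\bar u(y)\big]dy .
$$
Thus, for integers $k\ge2$,
$$
\int\zeta_{\theta,u,v}^k=\operatorname{tr}\big(f(\theta)^k\big)\,w^{*k}(0),\qquad\Big|\int\zeta_{\theta,u,v}^k\Big|\le\int\zeta_{\theta,|u|,|v|}^k . \tag{A.2}
$$

Now let $u,v\ge0$. Then $\max\zeta=\|\zeta\|_\infty=\|f(\theta)\|\|u\|_1\|v\|_1$. The series $\Lambda_\zeta(s)=\sum_{k\ge2}s^k\int\zeta^k/k$ has non-negative coefficients, and it is infinite for $s>1/\|\zeta\|_\infty$. Therefore
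$$
\Psi_\lambda(\zeta)\ge\max\{\sqrt{2\lambda}\|\zeta\|_2,\ \lambda\|\zeta\|_\infty\}.
$$
If $u$ lives on $[0,1]$ and $v$ on $[-\beta,0]$, the two terms of $w$ live on opposite half-lines, so $2\|w\|_2^2=\|\hat u\hat v\|_2^2$. This proves (3).

Finally, $\Lambda_\zeta(\sqrt t\,s)\ge t\Lambda_\zeta(s)$ for $t\ge1$, so $\sqrt t\,\Psi_\lambda\le\Psi_{t\lambda}\le t\Psi_\lambda$. The same holds for $\eta$, which is therefore continuous and strictly increasing.

## Appendix B. Reduction to Gaussian Processes

For a finitely supported real matrix $W$ and for $a,b\in\mathbb Z$, let
$$
\mathcal Q_W(x):=\sum_{t,t'}W_{tt'}\big(\langle x_t,x_{t'}\rangle-\mathbb E\langle x_t,x_{t'}\rangle\big),\qquad Z_{ab}:=\frac1T\sum_{l=1}^T\big(\langle x_{l+a},x_{l+b}\rangle-\mathbb E\langle x_a,x_b\rangle\big).
$$
Write $Z_{I,J}$ for the restriction to integer intervals $I,J$, and $Z^+$ for the restriction to $[-3n,3n]^2$.

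Let $I_0:=[0,m+N-2]$ and $J_0:=[-\tau_{\rm b},N-2]$. The matrix $\mathbf Z$ repeats each row and column of $Z_{I_0,J_0}$ between $1$ and $N$ times. It does so exactly $N$ times on $I_1:=[N-1,m-1]$ and $J_1:=[N-1-\tau_{\rm b},-1]$. Hence
$$
\max\{\sigma_j(Z_{I_0,J_0}),\ N\sigma_j(Z_{I_1,J_1})\}\le\sigma_j(\mathbf Z)\le N\|Z_{I_0,J_0}\|. \tag{B.1}
$$

**Lemma 1.** For bounded linear maps $A_t$ from $\mathcal H$ into a Hilbert space,
$$
\Big\|\sum_tA_tx_t\Big\|_{L^8}\le C\Big(\sum_t\|A_t\|^2\Big)^{1/2}.
$$
Moreover, $\|\mathcal Q_W(x)\|_{L^2}\le C\|W\|_{\rm F}$. Both bounds hold for $x^{(M)}$, uniformly in $M\ge1$, and $\|\mathcal Q_W(x)-\mathcal Q_W(x^{(M)})\|_{L^2}\le CMq^M\|W\|_{\rm F}$.

*Proof.* Write $x=\sum_{k\ge0}d^{(k)}$, with $d^{(k)}:=x^{(k)}-x^{(k-1)}$ and $x^{(-1)}:=0$. Each $d^{(k)}$ is centered and $k$-dependent, with $L^8$ norm at most $Cq^k$. For the first bound, apply the Marcinkiewicz–Zygmund inequality on each residue class modulo $k+1$, and sum over classes and over $k$.

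For the others, let $K:=\max\{k,k'\}$. The covariance of $\langle d^{(k)}_t,d^{(k')}_{t'}\rangle$ and $\langle d^{(k)}_s,d^{(k')}_{s'}\rangle$ vanishes if one index is farther than $K$ from all the others. It also vanishes if $\{t,t'\}$ is farther than $K$ from $\{s,s'\}$. In the remaining cases, $(s,s')$ is within $3K$ of $(t,t')$ or of $(t',t)$ in each coordinate. The $(k,k')$ part of $\mathcal Q_W$ thus has $L^2$ norm at most $C(K+1)q^{k+k'}\|W\|_{\rm F}$. Sum over all pairs, over those with $K\le M$, or over those with $K>M$. ∎

Each coordinate of $Zp$ is a form $\mathcal Q_W$ with $\|W\|_{\rm F}^2=\|p\|^2/T$. Lemma 1 therefore gives, for deterministic unit vectors $p,p'$,
$$
\begin{gathered}
\mathbb E\|\mathbf Z\|_{\rm F}^2\le Cm\tau_{\rm b}/T,\qquad\mathbb E\|\mathbf Zp\|^2+\mathbb E\|\mathbf Z^\intercal p'\|^2\le Cn/T,\\
\|PF_x\|_{L^4}\le C\sqrt{m/T},\qquad\|PB_x\|_{L^4}\le C\sqrt{\tau_{\rm b}/T},\qquad\|\boldsymbol{\mathcal E}-\mathbf Z\|_{L^2}\le C\sqrt{m\tau_{\rm b}}/T .
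\end{gathered}\tag{B.2}
$$

Let $M:=\lceil\log^2n\rceil$. Let $g$ be a centered Gaussian process with the covariance operators of $x^{(M)}$, independent of $(\epsilon_t)_t$.

**Lemma 2.** Let $n\to\infty$ with $n\le T$. Let $\mathcal A$ be linear maps into real matrices of size $O(n)$, with $\|\mathcal AW\|\le C\sqrt{T/n}\,\|W\|$ and $\mathbb E\|\mathcal AZ^+(g)\|^2=O(1)$. If $\chi$ is smooth, with $\chi''$ and $\chi'''$ bounded, then
$$
\mathbb E\chi\big(\|\mathcal AZ^+(x)\|\big)-\mathbb E\chi\big(\|\mathcal AZ^+(g)\|\big)\to0 .
$$

*Proof.* Fix $\delta>0$ and put $\mathcal S(W):=\big(\delta^{2M}+\operatorname{tr}(WW^\intercal)^M\big)^{1/(2M)}$. Then
$$
\|W\|\le\mathcal S(W)\le\delta+(1+o(1))\|W\|.
$$
It suffices to prove the claim for $\Phi:=\chi\circ\mathcal S$. Indeed, the case $\chi(z)=z^2$ then bounds $\mathbb E\|\mathcal AZ^+(x)\|^2$, after which $\delta$ can tend to zero.

By Hölder's inequality for Schatten norms, $\|D^k\mathcal S\|\le CM^{k-1}\mathcal S^{1-k}$ for $1\le k\le3$, with directions measured in operator norm. Hence $D^2\Phi$ and $D^3\Phi$ are $O(M^2)$. Also,
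$$
|\Phi(W)-\Phi(W')|\le C(1+\|W\|+\|W'\|)\|W-W'\|.
$$
By Lemma 1 applied entrywise, replacing $x$ by $x^{(M)}$ costs $O(nMq^M)=o(1)$.

Let $z:=\sqrt\alpha\,x^{(M)}+\sqrt{1-\alpha}\,g$ and $\dot z:=dz/d\alpha$, and put $R(z):=\Phi(\mathcal AZ^+(z))$. The centering of $Z^+(z)$ does not depend on $\alpha$, so
$$
\frac{d}{d\alpha}\mathbb ER(z)=\sum_t\mathbb E\,\partial_tR(z)[\dot z_t],
$$
with $O(T)$ terms. Obtain $z'$ and $z''$ from $z$ by zeroing the coordinates within distance $M$ and $2M$ of $t$, respectively. Expand $\partial_tR(z)$ to first order around $z'$, and then move the second derivatives from $z'$ to $z''$. The terms
$$
\partial_tR(z')[\dot z_t]\quad\text{and}\quad\partial_s\partial_tR(z'')[z_s,\dot z_t],\qquad|s-t|\le M,
$$
have mean zero, by $M$-dependence and because $\mathbb E\,\dot z_t\otimes z_s=0$. What remains is bounded by $O(M^2)$ terms $\|\dot z_t\|\|z_s\|\|z_{s'}\|\,\|\partial_{s'}\partial_s\partial_tR\|$. Their derivatives are taken at points obtained by shrinking the coordinates within $2M$ of $t$.

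For a unit vector $e$, the matrix $T\partial_tZ^+[e]$ is the Toeplitz matrix $[\langle e,z_{t+b-a}\rangle]$ with some rows zeroed, plus its transpose. Embedding in a circulant bounds its norm by
$$
2\max_\theta\Big\|\sum_{|h|\le6n}z_{t+h}e^{\mathrm ih\theta}\Big\|,
$$
where $\theta$ takes $O(n)$ values. By Lemma 1, and the equivalence of Gaussian moments, this has $L^8$ norm $O(n^{1/8+1/2})$. Shrinking $O(M)$ coordinates adds $O(M)$ to that bound. Furthermore, $\|\partial_s\partial_tZ^+\|\le2/T$, and third derivatives of $Z^+$ vanish. Thus
$$
\|\partial_{s'}\partial_s\partial_tR\|\le CM^2\big(D^3(nT)^{-3/2}+D(nT)^{-1}\big)
$$
for a random variable $D$ with $\|D\|_{L^8}\le Cn^{5/8}$. Hölder's inequality and integration in $\alpha$ bound the total change by $CM^4(n^{3/8}T^{-1/2}+n^{-3/8})=o(1)$. ∎

## Appendix C. Estimates for Gaussian Processes

In this appendix, $Z$ is built from $g$. Let $\Gamma^g_h$ be the covariance operators of $g$. By Assumption 1, $\sum_h(1+|h|)\|\Gamma_h^g-\Gamma_h\|_{\rm tr}\to0$. With $\mathsf L$ the lag operator on $\ell^2(\mathbb Z)$, the covariance of the whole process is $\Sigma=\sum_h\mathsf L^h\otimes\Gamma^g_h$, and $\|\Sigma\|\le C$. For symmetric $W$, Wick's formula gives
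$$
\operatorname{Var}\mathcal Q_W(g)=2\operatorname{tr}\big(\Sigma(W\otimes I)\big)^2\le C\|W\|_{\rm F}^2 .
$$

Gaussian concentration [18] is used in two forms. If $R$ is a locally Lipschitz function of finitely many $g_t$, then
$$
\|R-\mathbb ER\|_{L^p}\le C\sqrt p\,\|\nabla R\|_{L^p},\qquad p\ge2. \tag{C.1}
$$
If $R$ is $1$-Lipschitz, then $\mathbb P(|R-\mathbb ER|>t)\le2e^{-ct^2}$.

For a Hilbert-valued sequence $z$, let $X_{I,J}(z)$ map $p\in\mathbb C^I$ to $(\sum_{a\in I}p_az_{l+a})_{l\in J}$. Put $\ell:=\min\{|I|,|J|\}$ and cut the longer interval into consecutive pieces of length $\ell$, the last possibly shorter. Piece $k$ involves $z_t$ for $t$ in an interval $B_k$ of length less than $2\ell$. Each $t$ lies in at most two of these intervals. Every piece is a restriction of a circular convolution of length $2\ell$. Parseval's identity, with Cauchy–Schwarz in $k$ if $I$ was cut, yields
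$$
\|X_{I,J}(z)\|\le\max_{\theta\in(\pi/\ell)\mathbb Z}\Big(\sum_k\Big\|\sum_{t\in B_k}z_te^{\mathrm it\theta}\Big\|^2\Big)^{1/2}. \tag{C.2}
$$
For $z=g$, each term of the maximum has mean at most $C\sqrt{|I|+|J|}$ and is $2\sqrt\ell$-Lipschitz. Applying (C.1) with exponent $p+\log\ell$ gives
$$
\|X_{I,J}(g)\|_{L^p}\le C\sqrt{|I|+|J|+\ell(p+\log\ell)} . \tag{C.3}
$$
The same holds if $g$ is multiplied by the indicator of an interval.

**Lemma 3.** If $2\le n\le T$, $I,J\subset[-3n,3n]$ and $\min\{|I|,|J|\}=O(\nu)$, then $\|Z_{I,J}\|_{L^4}\le C\Delta$.

*Proof.* By symmetry and stationarity, assume that $I$ is the shorter interval and starts at $0$. Then
$$
Z_{ab}=Z_{0,b-a}+\frac1T\Big(\sum_{l=T-a+1}^T-\sum_{l=1-a}^0\Big)\langle g_{l+a},g_{l+b}\rangle .
$$
Each of the two sums forms a matrix $X_{I,J'}(\tilde g)^*X_{J,J'}(g)$, where $|J'|=|I|$ and $\tilde g$ is $g$ restricted to a half-line. By (C.3), they contribute $O(\sqrt{\nu n}\log T/T)$ in $L^4$.

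Apply (C.2) to the scalar sequence $(Z_{0,h})_h$, and call the terms of the maximum $R_\theta$. The variance bound gives $\mathbb ER_\theta^2\le Cn/T$. Moreover, $R_\theta$ is a supremum of forms $\sum_hp_hZ_{0,h}$, over real vectors $p$ with $\|p\|\le C\sqrt\nu$ supported on $|h|\le Cn$. The gradient of such a form has $t$th coordinate
$$
\frac1T\Big(1_{[1,T]}(t)\sum_hp_hg_{t+h}+\sum_hp_h(g1_{[1,T]})_{t-h}\Big).
$$
Its norm is at most $\|p\|/T$ times the sum of the norms of two operators $X$ of size $O(n)\times O(T)$. Use (C.1) and (C.3) with exponent $4+\log n$:
$$
\big\|\max_\theta R_\theta\big\|_{L^4}\le C\sqrt{n/T}+\frac CT\sqrt{\nu\log n\,(T+n\log n)} .
$$
This is $O(\Delta)$, because $\nu\log n\le n+\nu\log\nu$. ∎

For compactly supported complex step functions $u,v$, define
$$
u_\theta(a):=m^{-1/2}u(a/m)e^{\mathrm ia\theta},\qquad Q_\theta:=\operatorname{Re}\,u_\theta^*Zv_\theta .
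$$

**Lemma 4.** In the regime of Theorem 1, fix $u,v$ and $d\in\{1,2\}$. Let $\theta_1,\dots,\theta_d\to\theta_*$, and suppose that $m$ times the least distance among the $2d$ points $e^{\pm\mathrm i\theta_j}$ tends to infinity. Put $\zeta:=\zeta_{\theta_*,u,v}$ and $s_0:=(\|f(\theta_*)\|\|u\|_1\|v\|_1)^{-1}$. Then, uniformly on compact subsets of $|s|<s_0$,
$$
\log\mathbb E\exp\Big(s\frac Tm\sum_{j=1}^dQ_{\theta_j}\Big)=d\,\frac Tm\big(\Lambda_\zeta(s)+s^2o(1)\big).
$$
Moreover, $\operatorname{Var}Q_\theta\le Cm/T$ for all $\theta$.

*Proof.* Define the Hermitian matrices
$$
K(t,t'):=\frac1{2m^2}\sum_{l=1}^T\Big[u\big(\tfrac{t-l}m\big)\bar v\big(\tfrac{t'-l}m\big)+v\big(\tfrac{t-l}m\big)\bar u\big(\tfrac{t'-l}m\big)\Big],\qquad E_\theta(t,t'):=e^{\mathrm i(t-t')\theta}K(t,t').
$$
Then $(T/m)Q_\theta=\mathcal Q_W$ with $2W=E_\theta+\bar E_\theta$.

The matrix $K$ has $O(T)$ non-zero rows, bandwidth $O(m)$ and entries $O(1/m)$. Its increments in $t$ are $O(1/m^2)$, since $u$ and $v$ have bounded variation. In the norm $\|\cdot\|_\star:=\|\cdot\|+\sqrt{m/T}\,\|\cdot\|_{\rm F}$, therefore,
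$$
\|E_\theta\|_\star\le C,\qquad\|\mathsf LE_\theta-e^{-\mathrm i\theta}E_\theta\|_\star\le C/m . \tag{C.4}
$$
The first inequality gives the variance bound.

List the matrices $E_{\theta_j}$ and $\bar E_{\theta_j}$ as $E_1,\dots,E_{2d}$, and let $f^{(i)}$ be $f(\theta_*)$ or $f(-\theta_*)$ accordingly. By (C.4) and the series for $\Sigma$,
$$
Y:=\Sigma\Big(\sum_iE_i\otimes I\Big)=\sum_iE_i\otimes f^{(i)}+o(1)\quad\text{in }\|\cdot\|_\star .
$$
For $i\ne j$, insert (C.4) into the identity $E_iE_j=(\mathsf LE_i)^*(\mathsf LE_j)$. By the separation hypothesis, $E_iE_j$ is $o(1)$ in operator norm and $o(T/m)$ in trace norm. The same is then true of $Y^k-\sum_i(E_i\otimes f^{(i)})^k$, for each fixed $k\ge2$.

Outside $O(m)=o(T)$ boundary rows, every non-zero row of $K$ satisfies $K(t,t')=m^{-1}w((t-t')/m)+O(m^{-2})$. Riemann sums give $(m/T)\operatorname{tr}K^k\to w^{*k}(0)$. By (A.2),
$$
(m/T)\operatorname{tr}Y^k\to2d\int\zeta^k .
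$$

The self-adjoint operator $\tilde Y:=\Sigma^{1/2}(\sum_iE_i\otimes I)\Sigma^{1/2}$ has the same non-zero eigenvalues as $Y$. Schur's test gives $\|K\|\le\|u\|_1\|v\|_1+o(1)$. Hence $\|\tilde Y\|^k\le\|Y^k\|\le2d\,s_0^{-k}+o(1)$ for every $k\ge2$, and so $\limsup\|\tilde Y\|\le1/s_0$.

The logarithm in the statement equals $\frac12\sum_{k\ge2}s^k\operatorname{tr}\tilde Y^k/k$. Since $|\operatorname{tr}\tilde Y^k|\le\|\tilde Y\|^{k-2}\operatorname{tr}\tilde Y^2$, dominated convergence completes the proof. ∎

## Appendix D. Proof of Theorem 1

Passing to subsequences, assume $\lambda\to\lambda_*<\infty$. By Appendix A, $\eta(\lambda)/(N\sqrt\lambda)$ has a positive limit $\eta_*$. Steps 1–3 concern the Gaussian process $g$. Since $m\log T/T\le\lambda+C\sqrt{m/T}$, Lemma 3 gives
$$
\|Z^+\|_{L^4}\le C\sqrt\lambda. \tag{D.1}
$$

For $\alpha>0$ with $\alpha\sqrt{\lambda_*}<s_0$, put
$$
\bar\Lambda(\alpha):=\sum_{k\ge2}\frac{\alpha^k\lambda_*^{k/2-1}}{k}\int\zeta^k,\qquad\bar\Psi(\zeta):=\inf_\alpha\frac{1+\bar\Lambda(\alpha)}{\alpha},
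$$
with $0^0:=1$. Lemma 4 at $s=\alpha\sqrt\lambda$ reads
$$
\mathbb E\,m^{\alpha\sum_jQ_{\theta_j}/\sqrt\lambda}=m^{d\bar\Lambda(\alpha)+o(1)} . \tag{D.2}
$$
By Appendix A, $\Psi_\lambda(\zeta)/\sqrt\lambda\to\bar\Psi(\zeta)$ for $u,v\ge0$. Also, $\eta_*$ is the supremum of $\bar\Psi$ over the triples $(\theta,u,v)$ that define $\eta$.

**Step 1: upper bound for fixed step functions.** Let $\Theta$ be a grid of $6n$ equispaced frequencies. For fixed $u,v$, put $z_0:=\sup_\vartheta\bar\Psi(\zeta_{\vartheta,|u|,|v|})$. The claim is that
$$
\max_{\theta\in\Theta}Q_\theta/\sqrt\lambda\le z_0+o_{\mathbb P}(1). \tag{D.3}
$$
Only $O(\sqrt{\log m})$ grid points have $|\sin\theta|<\sqrt{\log m}/m$. Chebyshev's inequality disposes of them, because $\operatorname{Var}Q_\theta\le C\lambda/\log m$.

Along any convergent sequence of the other points, (D.2), (A.2) and Markov's inequality give $\mathbb P(Q_\theta>(z_0+\varepsilon)\sqrt\lambda)=o(1/m)$ for each $\varepsilon>0$. By compactness this is uniform in $\theta$, and a union bound proves (D.3).

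**Step 2: localization in frequency.** Fix a small $\delta>0$ and let $\ell:=\lceil\delta m\rceil$. On $I_0\times J_0$ define
$$
\bar Z_{ab}:=\frac1\ell\sum_{s=0}^{\ell-1}Z_{a+s,b+s}.
$$
The difference $Z_{a+s,b+s}-Z_{ab}$ involves only the terms $l\in[1,s]$ and $l\in[T+1,T+s]$. By (C.3),
$$
\mathbb E\|Z_{I_0,J_0}-\bar Z\|\le C(m+\ell\log m)/T=(C\delta+o(1))\lambda .
$$

Let $e_a:=\ell^{-1/2}1_{[a,a+\ell)}$, and let $D_\theta$ multiply coordinate $t$ by $e^{\mathrm it\theta}$. For real unit vectors $p$ on $I_0$ and $p'$ on $J_0$, set
$$
U_\theta:=\sum_ap_ae^{-\mathrm ia\theta}e_a,\qquad V_\theta:=\sum_bp'_be^{-\mathrm ib\theta}e_b.
$$
Orthogonality of characters on $\Theta$ gives
$$
p^\intercal\bar Zp'=\operatorname*{avg}_{\theta\in\Theta}\,(D_\theta U_\theta)^*Z(D_\theta V_\theta),\qquad\operatorname{avg}\|U_\theta\|^2=\operatorname{avg}\|V_\theta\|^2=1 .
$$

Let $\mathsf P$ project orthogonally onto sequences that are constant on the cells $\{a:a/m\in[k\delta^2,(k+1)\delta^2)\}$. Each $e_a$ is non-constant on at most two cells. So, for large $m$,
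$$
\operatorname{avg}\|U_\theta-\mathsf PU_\theta\|^2=\sum_ap_a^2\|e_a-\mathsf Pe_a\|^2\le3\delta,
$$
and likewise for $V_\theta$. Replacing $U_\theta,V_\theta$ by their projections thus costs at most $C\sqrt\delta\|Z^+\|$.

The projected vectors sample step functions supported within $3\delta$ of $[0,1]$ and $[-\beta,0]$. These functions form spaces of fixed finite dimension, on which discrete and continuous norms agree up to a factor $1+o(1)$. Take finite $\delta$-nets of their unit balls, containing $0$. Since $\operatorname{avg}\|\mathsf PU_\theta\|\|\mathsf PV_\theta\|\le1$,
$$
\|\bar Z\|\le\max_{u,v\text{ in the nets}}\ \max_{\theta\in\Theta}Q_\theta+C\sqrt\delta\,\|Z^+\| .
$$
Restricting $|u|,|v|$ to $[0,1]$ and $[-\beta,0]$ changes them by $O(\sqrt\delta)$ in $L^1$. By (A.1), each pair of the nets has $z_0\le\eta_*+C\sqrt\delta$. Combine (D.1) and (D.3), and let $\delta\to0$:
$$
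\|Z_{I_0,J_0}\|/\sqrt\lambda\le\eta_*+o_{\mathbb P}(1). \tag{D.4}
$$

**Step 3: lower bound.** Fix $\theta_*\in[0,\pi]$. Fix non-negative step functions $u,v$ of norm at most one, compactly supported in $(0,1)$ and $(-\beta,0)$, with $\zeta\neq0$. By (A.1), these can be chosen with $\bar\Psi(\zeta)$ arbitrarily close to $\eta_*$.

The function $\mathcal I(\alpha):=\alpha\bar\Lambda'(\alpha)-\bar\Lambda(\alpha)$ increases continuously from $0$ to $\infty$. This is clear if $\lambda_*=0$. Otherwise,
$$
\mathcal I(\alpha)=\frac1{\lambda_*}\int(y-1-\log y),\qquad y:=\big(1-\alpha\sqrt{\lambda_*}\,\zeta\big)^{-1}.
$$
The integrand is non-negative. At the end of the range of $\alpha$, the top eigenvalue gives $y\ge c/\xi^2$ near $\xi=0$, so Fatou's lemma gives divergence.

Where $\mathcal I=1$, one has $\bar\Lambda'=(1+\bar\Lambda)/\alpha\ge\bar\Psi(\zeta)$. Choose $\alpha$ slightly below that point. Then $\mathcal I:=\mathcal I(\alpha)<1$, and $z:=\bar\Lambda'(\alpha)$ can be made to exceed any prescribed number below $\eta_*$.

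Choose disjoint sets $\Theta_1,\dots,\Theta_j\subset(0,\pi)$, each of $\lfloor m/\log^2m\rfloor$ points within $O(1/\log m)$ of $\theta_*$. Keep all points at least $\log m/m$ from one another and from $0$ and $\pi$. Then (D.2) holds uniformly over these points and their pairs.

Tilt the law by a density proportional to $m^{\alpha Q_\theta/\sqrt\lambda}$. By (D.2) at parameters on either side of $\alpha$, and Markov's inequality, $Q_\theta/\sqrt\lambda\to z$ in probability under the tilted law. Undoing the tilt gives $\varepsilon_m\to0$ such that the events $A_\theta:=\{Q_\theta\ge(z-\varepsilon_m)\sqrt\lambda\}$ satisfy
$$
\mathbb P(A_\theta)\ge m^{-\mathcal I-o(1)} .
$$
For $\theta\neq\theta'$, (D.2) with $d=2$ gives $\mathbb P(A_\theta\cap A_{\theta'})\le m^{-2\mathcal I+o(1)}$. Put $R_i:=\max_{\theta\in\Theta_i}Q_\theta$. As $\mathcal I<1$, the second-moment inequality yields
$$
\mathbb P\big(R_i\ge(z-\varepsilon_m)\sqrt\lambda\big)\ge m^{-o(1)} . \tag{D.5}
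$$

To improve this probability, let $X:=X_{[-3n,3n],[1,T]}(g)$. Up to an additive constant, $Q_\theta=T^{-1}\operatorname{Re}\langle Xu_\theta,Xv_\theta\rangle$. By (C.3) with $p=\log m$, the event $\|X\|\le C\sqrt T$ has probability at least $1-1/m$. By Young's inequality, $Xu_\theta$ and $Xv_\theta$ are $C\sqrt m$-Lipschitz in $g$. So $R_i$ is $C\sqrt{m/T}$-Lipschitz on that event.

A Lipschitz extension $\tilde R_i$ with the same constant satisfies
$$
\mathbb P\big(|\tilde R_i-\mathbb E\tilde R_i|>\varepsilon\sqrt\lambda\big)\le2m^{-c\varepsilon^2}.
$$
With (D.5), this forces $\mathbb E\tilde R_i\ge(z-o(1))\sqrt\lambda$. Hence
$$
\max_{\theta\in\Theta_i}|Q_\theta|/\sqrt\lambda\ge z-o_{\mathbb P}(1),\qquad i=1,\dots,j. \tag{D.6}
$$

**Step 4: return to $x$.** By (D.1), (D.4) and (D.6), $\|Z_{I_0,J_0}(g)\|/\sqrt\lambda\to\eta_*$ in mean square. Lemma 2, with $\chi(t)=(t-\eta_*)^2$, transfers this limit to $x$. With $\mathcal AZ^+=\lambda^{-1/2}\operatorname{diag}(Q_\theta)_{\theta\in\Theta_i}$ and smooth cutoffs $\chi$, it also transfers (D.6).

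Pick a maximizer $\theta_i$ in (D.6) for each $i$. By summing geometric series, the vectors $u_{\theta_i}$ are asymptotically orthogonal, with norms at most $1+o(1)$. The same holds for the $v_{\theta_i}$. They are supported in $I_1$ and $J_1$, so Ky Fan's inequality gives
$$
\sum_{i\le j}\sigma_i(Z_{I_1,J_1})\ge j\big(z-o_{\mathbb P}(1)\big)\sqrt\lambda .
$$
Each summand is at most $(\eta_*+o_{\mathbb P}(1))\sqrt\lambda$, and $z$ can approach $\eta_*$. By (B.1), $\sigma_j(\mathbf Z)/\eta(\lambda)\to1$ in probability. The upper bound in (B.1) makes the squares uniformly integrable, so the limit holds in mean square.

By (B.2), the same holds for $\boldsymbol{\mathcal E}$. Finally, the minimum in the theorem is $\sigma_{\rho+1}(\hat{\mathbf H})$. By (2) and Weyl's inequalities,
$$
\sigma_{2\rho+1}(\boldsymbol{\mathcal E})\le\sigma_{\rho+1}(\hat{\mathbf H})\le\|\boldsymbol{\mathcal E}\|. \qquad∎
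$$

## Appendix E. Proof of Theorem 2

For bounded $n$, the upper bound follows from (B.2). It remains to prove both bounds along sequences with $n\to\infty$. There, $\|\boldsymbol{\mathcal E}-\mathbf Z\|_{L^2}=o(\Delta)$. By (B.1), it suffices to treat $Z_{I_0,J_0}$. Lemma 3 gives the upper bound for $g$. Lemma 2, with $\chi(t)=t^2$, shows that $\mathbb E\|Z_{I_0,J_0}\|^2$ changes by $o(\Delta^2)$ when $g$ is replaced by $x$. This proves the upper bound. It also allows each term of the lower bound to be proved for either process.

**The term $n/T$.** For $g$, Wick's formula gives
$$
T\operatorname{Var}Z_{ab}\to\sum_h\|\Gamma_h\|_{\rm F}^2>0\quad\text{as }|a-b|\to\infty .
$$
A single row or column thus has mean-square norm at least $cn/T$.

**The term $m\tau_{\rm b}\log^2T/T^2$.** Choose a unit vector $e\in\mathcal H$ and a compact interval in $(0,\pi)$ on which $\|f(\theta)e\|\ge c$. Take $\lfloor\sqrt T\rfloor$ equispaced frequencies in it, and set
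$$
\pi_\theta(t):=c_0\sqrt{\log T/T}\,\cos(t\theta)\,1_{|t|\le4T}\;e .
$$
Then $\langle\pi_\theta,\Sigma\pi_\theta\rangle\le Cc_0^2\log T$. For $\theta\ne\theta'$, geometric sums give $\langle\pi_\theta,\Sigma\pi_{\theta'}\rangle=O(\log T/\sqrt T)$.

Consider the uniform mixture over $\theta$ of the laws of $g+\Sigma\pi_\theta$. By the Cameron–Martin formula, its density with respect to the law of $g$ has second moment
$$
\operatorname*{avg}_{\theta,\theta'}\exp\langle\pi_\theta,\Sigma\pi_{\theta'}\rangle .
$$
This is at most $2$ for small $c_0$ and large $T$.

Let $\mathbb E_\theta$ be the expectation under the $\theta$th shifted law, with the centering of $Z$ unchanged. Uniformly on $I_0\times J_0$,
$$
\mathbb E_\theta Z_{ab}=\frac{c_0^2\log T}{2T}\Big(\|f(\theta)e\|^2\cos((a-b)\theta)+o(1)\Big).
$$
The cosine matrix has rank at most two and squared Frobenius norm $(\frac12+o(1))|I_0||J_0|$. The Cauchy–Schwarz and Jensen inequalities now give
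$$
2\,\mathbb E\|Z_{I_0,J_0}\|^2\ge\Big(\operatorname*{avg}_\theta\|\mathbb E_\theta Z_{I_0,J_0}\|\Big)^2\ge c\,\frac{m\tau_{\rm b}\log^2T}{T^2}.
$$

**The term $\nu\log\nu/T$.** Pass to a subsequence. If $\nu$ is bounded, or if $\nu\log\nu\ge T$, this term is dominated by the previous two. Otherwise apply Theorem 1 to the submatrix of $\boldsymbol{\mathcal E}$ with both windows equal to $\nu$.

The final equivalence follows because $\nu\log\nu\le\sqrt{m\tau_{\rm b}}\log T$. ∎

## Appendix F. Proof of Theorem 3

**The low-rank part.** Exponentials with distinct frequencies are asymptotically orthogonal. So $F_\mu$ and $B_\mu$ have the same range as $P$, and their $\rho_0$ non-zero singular values are of order $\sqrt m$ and $\sqrt{\tau_{\rm b}}$, respectively. By (B.2), with probability tending to one, $(PF)^*(PB)$ has $\rho_0$ singular values of order $\sqrt{m\tau_{\rm b}}$. Its column and row spaces are within $O_{\mathbb P}(T^{-1/2})$ of those of $F_\mu^*B_\mu$.

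Unit vectors in the latter spaces have uniformly vanishing entries, whereas $\mathbf H_1\to\mathbf H_\infty$ in norm. Hence the two summands of $\mathbf S$ have asymptotically orthogonal column spaces, and likewise row spaces. The same is true for $\mathbb E\hat{\mathbf H}=F_\mu^*B_\mu+\mathbf H_1$.

Consequently, with probability tending to one, $\mathbf S$ has rank $\rho$. Of its singular values, $\rho_0$ are of order $\sqrt{m\tau_{\rm b}}$, and the others tend to $\gamma_1,\dots,\gamma_{\rho_1}$. Its column and row spaces $U,V$ are within $O_{\mathbb P}(T^{-1/2})$ of the deterministic ones of $\mathbb E\hat{\mathbf H}$. In particular, $U$ is that close to $[\mathbf O]$.

**Block diagonalization.** Let $P_U,P_V$ be the orthogonal projections onto $U,V$. By (B.2),
$$
\|P_U\boldsymbol{\mathcal E}\|+\|\boldsymbol{\mathcal E}P_V\|=O_{\mathbb P}\big(\sqrt{n/T}+\sqrt{m\tau_{\rm b}}/T\big)=O_{\mathbb P}\big(\sqrt{n/T}\big).
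$$
With $\boldsymbol{\mathcal E}':=(I-P_U)\boldsymbol{\mathcal E}(I-P_V)$, it follows that
$$
\hat{\mathbf H}=\mathbf S+\boldsymbol{\mathcal E}'+O_{\mathbb P}\big(\sqrt{n/T}\big). \tag{F.1}
$$
The sum $\mathbf S+\boldsymbol{\mathcal E}'$ is block diagonal, so its singular values are those of its two terms.

Let $(\hat\sigma,\hat p,\hat p')$ be a singular triple of $\hat{\mathbf H}$. By (F.1), $(\hat p,\hat p')$ solves the eigenvalue equation of the symmetric dilation of $\mathbf S+\boldsymbol{\mathcal E}'$ up to $O_{\mathbb P}(\sqrt{n/T})$. This gives the following property.

$(\ast)$ The component of $\hat p$ in any left singular subspace of $\mathbf S+\boldsymbol{\mathcal E}'$ whose singular values stay a fixed distance below $\hat\sigma$ is $O_{\mathbb P}(\sqrt{n/T})$.

**Claim (i).** By Theorem 2, $\|\boldsymbol{\mathcal E}'\|\to0$ in probability. The $\rho$ leading singular values of $\hat{\mathbf H}$ stay away from zero. Apply $(\ast)$ to $U^\perp$.

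**Claim (ii).** For each fixed $j$, $\sigma_j(\boldsymbol{\mathcal E}')\to\eta(\lambda_*)$ in probability. For $\lambda_*<\infty$ this is Theorem 1. For $\lambda_*=\infty$, apply Theorem 1 to submatrices with $m'\log m'/T\to\lambda'$, and let $\lambda'\to\infty$. In either case, $\|\boldsymbol{\mathcal E}'\|=o_{\mathbb P}(m)$ by (B.2).

The $\rho$ leading singular values of $\hat{\mathbf H}$ are at least $\sigma_\rho(\boldsymbol{\mathcal E}')-o_{\mathbb P}(1)$. They therefore exceed the $k$ smallest non-zero singular values of $\mathbf S$ by a fixed margin. By $(\ast)$, the corresponding $k$-dimensional subspace of $U$ is asymptotically orthogonal to $[\hat{\mathbf O}]$. This gives $k$ angles tending to $\pi/2$.

If no $\gamma_i$ equals $\eta(\lambda_*)$, the $\rho-k$ leading singular values of $\hat{\mathbf H}$ exceed $\|\boldsymbol{\mathcal E}'\|$ by a fixed margin. By $(\ast)$, their left singular vectors are within $O_{\mathbb P}(\sqrt{m/T})$ of $U$. This bounds the remaining $\rho-k$ angles. ∎
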